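\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DLS}{\ensuremath{\mathcal{DLS}}}
\newcommand{\Base}{\ensuremath{\mathcal{B}}}
\newcommand{\ALCOIQ}{\ensuremath{\mathcal{ALCOIQ}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\rei}[1]{\ulcorner #1\urcorner}
\newcommand{\ct}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\Ca}{\mathit{Ca}}
\newcommand{\NExp}{\textsc{NExpTime}}
\newcommand{\NNExp}{\textsc{N2ExpTime}}

\begin{document}

\title{Integrating Statements as Individuals:\\ An N2ExpTime-Complete Description Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reification lets an ontology describe its own statements, but only by convention: nothing in the logic ties a statement to the individual that stands for it. We make this tie part of the semantics. In the description logic \DLS, every tuple of individuals is itself an individual, so that atomic statements can be annotated, counted and nested to any depth. The logic has nominals, number restrictions, and Boolean operations on relations of any arity. It has no joins, and the link from a statement to its components cannot be combined with other roles. We prove that consistency is decidable and \NNExp-complete. Hardness holds already for \ALCOIQ\ with one reified role, so exact reification cannot be rewritten into $\mathcal{SHOIQ}$ in polynomial time. On the way, we show that prequadratic Diophantine systems, conjectured to be solvable in NP, are \NExp-complete. If the nesting of statements is required to be well-founded, consistency becomes undecidable. Finally, for ontologies without role composition and closure, \DLS\ provides a contextualization that preserves inconsistencies and entailments.
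\end{abstract}

\section{Introduction}\label{sec:intro}

A knowledge base often has to record where a fact comes from, when it holds, or how far it can be trusted. McCarthy~\cite{McCarthy} proposed to treat formulas and contexts as objects for this purpose. On the Semantic Web, the idea takes the form of RDF reification~\cite{RDFS}, n-ary relations~\cite{Nary}, singleton properties~\cite{Singleton} and NdFluents~\cite{NdFluents}. Zimmermann and Gim\'enez-Garc\'ia~\cite{ZG} described these techniques uniformly as \emph{contextualization functions} on Description Logic (DL) ontologies. They observed that replacing a statement by an individual destroys inferences. Their own technique, \textit{NdTerms}, keeps the inferences by making a renamed copy of the ontology for each context.

This leaves half of the original problem open. With \textit{NdTerms} one reasons \emph{with} the statements, but they are not individuals. With RDF reification one reasons \emph{about} certain individuals, but they are not the statements: an inferred statement has no representative, and an asserted one may have many. For instance, there are only four statements saying that one of two cities is the capital of one of two empires. A DL reasoner will still accept that a source makes five of them. The keys of OWL~2 do not help, because they apply to named individuals only~\cite{EasyKeys}.

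The remedy is to put the correspondence between statements and individuals into the semantics. We call this \emph{exact} reification. It is known to be decidable in a DL without nominals~\cite{DLRpm}. Nominals change the problem, because together with inverse roles and counting they can force concepts to be finite. The number of statements about two such concepts is the product of their sizes, so the ontology can do arithmetic. We know of no earlier decidability result for this combination.

\emph{This paper shows that exact reification is decidable in a DL with nominals, counting and Boolean relations of any arity, and that its complexity is exactly \NNExp.} The reified statements are atomic. The logic has no joins, and it reaches the components of a statement only through selections and number restrictions. The lower bound requires a result of independent interest. Givan et al.~\cite{GMWK} showed that systems of linear constraints and inequalities $x\le y\cdot z$ over $\Nat$ can be solved in \NExp, and conjectured that the problem is in NP. We prove that it is \NExp-hard, which refutes the conjecture.

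Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:logic} defines the logic. Section~\ref{sec:reasoning} proves the complexity bounds, and shows that requiring well-founded nesting leads to undecidability. Section~\ref{sec:contexts} applies the logic to ontologies annotated with several contexts. Related formalisms are compared in Section~\ref{sec:other}, and Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write \Base\ for the DL of~\cite{ZG} without role composition and transitive closure. Its roles are built from terms by $\sqcup$, $\sqcap$, $\neg$, inverse and concept product $C\times D$. Its concepts are built from terms, $\top$, $\bot$ and nominals by the Boolean operators, $\exists R.C$, $\forall R.C$, ${\ge}j\,R.C$ and ${\le}j\,R.C$. Axioms are concept inclusions, role inclusions and assertions. The semantics is standard, except that a term may be used as an individual, a concept and a role, with three independent meanings. In the fragment \ALCOIQ, roles are terms or their inverses, and there are no role inclusions. Ontologies are finite and numbers are written in binary.

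We compute in $\Nat_\infty=\Nat\cup\{\infty\}$ as with countable cardinals. In particular $0\cdot\infty=0$, and $\binom{\infty}{k}=\infty$ for $k\ge1$.

A \emph{Diophantine system} is a finite set of equations $x=1$, $x=y+z$ and $x=y\cdot z$. Solvability of such systems in $\Nat$ is undecidable~\cite{Matiyasevich}. A \emph{prequadratic system} has inequalities $x\le y\cdot z$ in place of the equations $x=y\cdot z$.

An instance of the \emph{tiling problem} consists of a finite set $\Theta$ of tiles, horizontal and vertical compatibility relations, a tile $\tau_0$ and a number $w$. It asks whether the square of side $W=2^w$ can be tiled compatibly with $\tau_0$ at the origin. By the usual encoding of Turing machines~\cite{BGG}, it is \NExp-hard when $w$ is written in unary, and \NNExp-hard when $w$ is written in binary.

\section{Statements as Individuals}\label{sec:logic}

We identify an atomic statement with the tuple of its constituents, such as subject, predicate and object, possibly followed by a context. Each tuple is an individual, and being true is just one of the properties it may have. So the logic needs no role names.

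\begin{definition}[Syntax of \DLS]
Concepts $C$ and relations $R$ are given by
\begin{align*}
C&::=A\mid\{o\}\mid\neg C\mid C\sqcap C\mid{\ge}j[i]R\mid\rei{R},\\
R&::=C(x_i)\mid x_i=x_{i'}\mid C\code{u}\mid\neg R\mid R\sqcap R,
\end{align*}
where $A$ is a concept name, $o$ an individual name and $j\in\Nat$. Each relation has an arity $k\ge1$, written in unary, and $1\le i,i'\le k$. Boolean operators combine relations of equal arity. The \emph{pattern} $u$ is a sequence of individual names and variables $x_1,\dots,x_k$ in which each of these $k$ variables occurs. An ontology is a finite set of inclusions $C\sqsubseteq D$.
\end{definition}

\begin{definition}[Semantics of \DLS]
An interpretation $\I$ has a non-empty domain $\Delta$, interprets names as usual, and has an injective map $\bar d\mapsto\code{\bar d}$ from the non-empty finite sequences over $\Delta$ to $\Delta$. We call $\code{\bar d}$ the \emph{code} of $\bar d$. Nominals, equality and Boolean operators have their usual meaning, with $\neg R$ taken in $\Delta^k$. Moreover,
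\begin{align*}
C(x_i)^\I&=\{\bar d\in\Delta^k\mid d_i\in C^\I\},\\
(C\code{u})^\I&=\{\bar d\in\Delta^k\mid\code{u[\bar d]}\in C^\I\},\\
({\ge}j[i]R)^\I&=\{d\in\Delta\mid \sharp\{\bar d\in R^\I\mid d_i=d\}\ge j\},\\
\rei{R}^\I&=\{\code{\bar d}\mid\bar d\in R^\I\},
\end{align*}
where $u[\bar d]$ results from $u$ by replacing each $x_i$ by $d_i$ and each $o$ by $o^\I$.
\end{definition}

We use $\top$, $\sqcup$, ${\le}j[i]R$ and ${=}j[i]R$ as abbreviations, and write $R\sqsubseteq S$ for $\rei{R}\sqsubseteq\rei{S}$.

The logic \Base\ is part of \DLS. A term $t$ used as a role is read as $t_r\code{x_1,x_2}$, for a concept name $t_r$ reserved for it. Inversion exchanges $x_1$ and $x_2$, the product $C\times D$ is $C(x_1)\sqcap D(x_2)$, and ${\ge}j\,R.C$ is ${\ge}j[1](R\sqcap C(x_2))$. Under this reading, the \DLS-models of a \Base-ontology give exactly its infinite models. Finite models are recovered by relativization, as in Section~\ref{sec:contexts}.

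\begin{example}\label{ex:count}
The following ontology is inconsistent, as discussed in the introduction:
\begin{gather*}
\ct{capitalOf}\sqsubseteq\{\ct{susa},\ct{nineveh}\}\times\{\ct{elam},\ct{assyria}\},\\
\{\ct{chronicle}\}\sqsubseteq{\ge}5\,\ct{asserts}.\rei{\ct{capitalOf}}.
\end{gather*}
The instances of $\rei{\ct{asserts}}$ are individuals too, and can be annotated in turn.
\end{example}

\begin{example}\label{ex:quads}
Read $\ct{holds}\code{s,p,o,c}$ as ``$p$ relates $s$ to $o$ in context $c$''. Consider
\begin{align*}
\rei{\ct{holds}\code{x_1,x_2,x_3,x_4}\sqcap\ct{Wiki}(x_4)}&\sqsubseteq\exists\ct{checkedBy}.\ct{Editor},\\
\ct{holds}\code{x_1,x_2,x_3,x_4}\sqcap\ct{Symmetric}(x_2)&\sqsubseteq\ct{holds}\code{x_3,x_2,x_1,x_4},\\
\ct{holds}\code{x_1,x_2,x_3,\ct{draft}}&\sqsubseteq\ct{holds}\code{x_1,x_2,x_3,\ct{release}}.
\end{align*}
The first axiom annotates all statements that hold in some wiki, including inferred statements about anonymous individuals. The second quantifies over predicates and contexts. The third lifts one context into another.
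\end{example}

Two restrictions are built into the syntax. First, a pattern contains all variables of its relation, so there are no joins. Second, ``subject'' and ``object'' are not relations. We can select the statements whose subject is in $C$, by $\rei{C(x_1)}$. We can count the statements in $C$ that have a given subject, by ${\ge}j[1]C\code{x_1,x_2,x_3}$. But no constructor compares the subject of an arbitrary statement with, say, its source.

\section{Reasoning in \DLS}\label{sec:reasoning}

\begin{theorem}[Complexity of exact reification]\label{thm:main}
Consistency of \DLS\ ontologies is \NNExp-complete. It is \NNExp-hard already for \ALCOIQ\ extended with the concepts $\rei{R\sqcap C(x_1)}$ and $\rei{R\sqcap C(x_2)}$ for a single role name $R$.
\end{theorem}

Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:arith} establishes the arithmetical result that Section~\ref{sec:lower} uses for the lower bound.

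\subsection{Decidability}\label{sec:upper}

We describe a model by counting its local configurations, and then replace the large counts by $\infty$. Stars, colourings and counts in $\Nat_\infty$ are taken from the study of the two-variable logic with counting, $\mathcal{C}^2$~\cite{GOR,PH}. The cyclic choice of witnesses in Lemma~\ref{lem:realize} comes from~\cite{GKV}.

Fix an ontology $O$ of size $n\ge2$, and put $m=n2^n$ and $Z=3m^2n^2$. In this subsection, a \emph{tuple} is a sequence of length between $1$ and $n$; a tuple of length $1$ is distinguished from its entry. ``Exponential'' means at most $2^{p(n)}$ for a fixed polynomial $p$.

Let $\mathsf{Cl}$ consist of the concepts occurring in $O$ and, for each arity $k\le n$, the concept $\rei{x_1=x_1}$ of all codes of $k$-tuples. A \emph{type} is a subset of $\mathsf{Cl}$ that respects $\neg$, $\sqcap$ and the inclusions of $O$. A \emph{code type} is a type containing some $\rei{R}$. A \emph{restriction} is a concept ${\ge}j[i]R$ in $\mathsf{Cl}$, and $j$ is its \emph{threshold}.

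\begin{definition}[Labelling]
Let $\Delta$ be a set in which the individual names of $O$ are interpreted. A \emph{labelling} $\tp$ assigns a type to each element and each tuple. A tuple $\bar d$ \emph{satisfies} $C(x_i)$ if $C\in\tp(d_i)$, and $C\code{u}$ if $C\in\tp(u[\bar d])$. Equalities and Boolean operators are evaluated as usual, and a tuple satisfies only relations of its own arity. A \emph{witness} for ${\ge}j[i]R$ at $d$ is a tuple that satisfies $R$ and has $d$ in position $i$. The labelling is \emph{correct} if, for all concepts in $\mathsf{Cl}$:
\begin{description}
\item[(L1)] $\{o\}\in\tp(d)$ iff $d$ interprets $o$;
\item[(L2)] a restriction with threshold $j$ is in $\tp(d)$ iff it has at least $j$ witnesses at $d$;
\item[(L3)] $\rei{R}\in\tp(\bar d)$ iff the tuple $\bar d$ satisfies $R$;
\item[(L4)] each code type labels as many elements as tuples, and infinitely many elements do not have a code type.
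\end{description}
\end{definition}

\begin{lemma}\label{lem:label}
$O$ is consistent iff some countable set has a correct labelling.
\end{lemma}

\begin{proof}
The semantics is first-order, so a consistent $O$ has a countable model. Label each element by the concepts it satisfies, and each tuple by the type of its code. This labelling is correct; the codes of sequences longer than $n$ give the second half of (L4).

Conversely, take a correct labelling. By (L3), every tuple has a code type. By (L4), there is a type-preserving bijection from the tuples to the elements with a code type, and it extends to an injection on all non-empty finite sequences. Put $A^\I=\{d\mid A\in\tp(d)\}$. A simultaneous induction, using (L1)--(L3), shows that $C^\I=\{d\mid C\in\tp(d)\}$ for all $C\in\mathsf{Cl}$, and that each relation in these concepts denotes the tuples that satisfy it. Hence $\I\models O$.\qed
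\end{proof}

We will keep a small set $F$ of elements explicitly, including the named ones, and divide the other elements into large classes. A \emph{cell} is a set of between $1$ and $n$ elements outside $F$. Its \emph{shape} is the multiset of the classes of its members. A tuple \emph{belongs} to the cell formed by its entries outside $F$, if it has any. Since patterns contain all variables, $u[\bar d]$ belongs to the same cell as $\bar d$. So different cells can be labelled independently.

\begin{definition}[Frames, diagrams and stars]\label{def:frame}
A \emph{frame} consists of a finite set $F$ interpreting the individual names, a labelling of $F$ satisfying (L1) and (L3), and a finite set of \emph{classes}, each with a type that contains no nominal.

A \emph{diagram} $\gamma$ consists of an abstract cell, a class (and hence a type) for each member, a set of members called \emph{owners}, and a type for each tuple that belongs to the cell. For a member or an element of $F$, say $d$, let $g_\gamma(d,c)$ be the number of these tuples that are witnesses for the restriction $c$ at $d$. We require that:
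\begin{itemize}
\item the tuples satisfy (L3);
\item the owners have distinct classes, and a sole member is an owner;
\item $g_\gamma(d,c)=0$ if $d$ is a member but not an owner, and $c$ is not in its type.
\end{itemize}
Diagrams are taken up to isomorphism over $F$. A diagram is \emph{full} if all members are owners. The \emph{port} of an owner $d$ records the class of $d$, the numbers $g_\gamma(d,c)$, the shape of $\gamma$, and whether $\gamma$ is full.

A \emph{star} of class $\pi$ is a multiset of at most $m$ ports of class $\pi$ such that:
\begin{itemize}
\item exactly one port has shape $\{\pi\}$, and each shape has at most one full port;
\item a restriction $c$ is in the type of $\pi$ iff the numbers that the ports record for $c$ add up to at least its threshold.
\end{itemize}
\end{definition}

\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate} is a frame together with a value $x_\gamma\in\Nat_\infty$ for each diagram and $y_\sigma\in\Nat_\infty$ for each star. Let $N_\pi$ be the sum of the $y_\sigma$ over the stars of class $\pi$. The following must hold.
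\begin{description}
\item[(E1)] $Z\le N_\pi$ for each class $\pi$.
\item[(E2)] For each port $p$, we have $\sum_\sigma\sigma(p)\,y_\sigma=\sum_{\gamma\text{ has port }p}x_\gamma$, where $\sigma(p)$ is the multiplicity of $p$ in $\sigma$.
\item[(E3)] For each shape $\mu$ of size at least $2$, we have $\sum_{\gamma\text{ of shape }\mu}x_\gamma=\prod_{\pi\in\mu}\binom{N_\pi}{\mu(\pi)}$.
\item[(E4)] For each such $\mu$ and each $\pi\in\mu$, we have $N_\pi\le Z+\sum_\gamma x_\gamma$, where $\gamma$ ranges over the diagrams of shape $\mu$ without owner.
\item[(E5)] Let $d\in F$, let $c$ be a restriction with threshold $j$, and let $g$ be the number of its witnesses at $d$ among the tuples over $F$. Then $g+\sum_\gamma g_\gamma(d,c)\,x_\gamma$ is at least $j$ if $c\in\tp(d)$, and at most $j-1$ otherwise.
\item[(E6)] Let a code type $\tau$ label $f$ elements of $F$, $h$ tuples over $F$, and $h_\gamma$ tuples of $\gamma$. Then $f+\sum_{\pi\text{ of type }\tau}N_\pi=h+\sum_\gamma h_\gamma x_\gamma$. The sum of the $N_\pi$ over the classes without a code type is $\infty$.
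\end{description}
\end{definition}

Condition (E4) makes up for the lack of subtraction in $\Nat_\infty$. It reflects the following fact.

\begin{lemma}\label{lem:vacant}
Suppose that each class has at least $Z$ elements, and that each element owns at most $m$ of the cells containing it, including its singleton. Let $\mu$ be a shape of size at least $2$, and let $\pi\in\mu$ have $N_\pi$ elements. Then at least $N_\pi-Z$ cells of shape $\mu$ have no owner.
\end{lemma}

\begin{proof}
Choose distinct cells $X_0,\dots,X_m$ whose shape is $\mu$ with one $\pi$ removed. Their union $U$ has at most $(m+1)n$ elements. So at most $(m+1)mn^2\le Z$ elements lie in a cell owned by a member of $U$, and these include $U$ itself. For any other $d$ of class $\pi$, only $d$ can own the $m+1$ cells $X_i\cup\{d\}$. Hence one of them has no owner. Different elements $d$ give different cells.\qed
\end{proof}

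\begin{lemma}\label{lem:extract}
If $O$ is consistent, it has a certificate in which $|F|$ and the number of classes are exponential.
\end{lemma}

\begin{proof}
Take a correct labelling of a countable set. For each restriction, with threshold $j$, each element $d$ \emph{selects} $j$ of its witnesses at $d$, or all of them if there are fewer. Thus $d$ selects fewer than $m$ tuples. Call two elements adjacent if each occurs in a tuple selected by the other. This graph has degree at most $mn$. Colour it with $(mn)^2+1$ colours so that elements at distance $1$ or $2$ get different colours.

Group the unnamed elements by type and colour. Let $F$ consist of the named elements and the groups with fewer than $Z$ elements. The other groups are the classes. An element $d\notin F$ owns $\{d\}$ and the cells to which its selected tuples belong.

Two owners of a cell are adjacent, so their classes differ. If a restriction is not in $\tp(d)$, all its witnesses at $d$ are selected. So each cell has a diagram.

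Let $d$ own two full cells of the same shape. All their other members are adjacent to $d$. Members of the same class therefore coincide, and the cells are equal. The cells owned by $d$ contain all the witnesses it selected. So the ports of $d$ form a star.

Let $x_\gamma$ count the cells with diagram $\gamma$, and $y_\sigma$ the elements with star $\sigma$. Then (E1) holds by the choice of $F$, and the two sides of (E2) and of (E3) count the same objects. Lemma~\ref{lem:vacant} gives (E4), (L2) gives (E5), and (L4) gives (E6).\qed
\end{proof}

\begin{lemma}\label{lem:realize}
If $O$ has a certificate, it is consistent.
\end{lemma}

\begin{proof}
Add to $F$, for each star $\sigma$, $y_\sigma$ new elements with that star and its class. Take $x_\gamma$ copies of each diagram $\gamma$. We place the copies, respecting classes, so that each cell receives exactly one.

By (E2), we can match the owners in the copies bijectively with the occurrences of their ports in the stars of the elements. This decides which element fills each owner position. The owners of one copy are distinct, as their classes differ. The full copies are now completely placed. No two lie on the same cell, since a member would then have two full ports of one shape. Every singleton cell has received a copy.

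Next we place the copies that have an owner but are not full. Split each class into three parts, numbered modulo $3$, of at least $Z/3$ elements each. Treat the copies one at a time, in a finite or $\omega$-indexed sequence. For the current copy, pick an owner $d$, and let $i$ be the number of its part. We fill the remaining positions with elements from part $i+1$ of the required classes. Fill all but one arbitrarily, keeping the members distinct, and let $X$ be the set of members so far.

A candidate $e$ for the last position is excluded if $e\in X$, or if $X\cup\{e\}$ has already received a copy. In the second case, that copy has an owner in $X$. Otherwise its only owner would be $e$, which is in part $i+1$, and our rule would have taken its member $d$ from part $i+2$. The elements of $X$ own at most $mn$ copies in total, each of which excludes at most one candidate. So at most $n+mn<Z/3$ candidates are excluded, and the copy can be placed.

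It remains to place the copies without owner. Let $\mu$ be a shape of size at least $2$. If all its classes are finite, (E3) shows that there are as many such copies of shape $\mu$ as vacant cells of shape $\mu$. If some class is infinite, both sets are countably infinite, by (E4) and Lemma~\ref{lem:vacant}. In both cases we use any bijection.

Now each tuple has a type. Conditions (L1) and (L3) hold by Definition~\ref{def:frame}, and (L4) by (E6). For $d\in F$, (L2) is (E5). For $d\notin F$, a restriction in the type of $d$ has enough witnesses in the cells that $d$ owns. A restriction outside its type has too few there, and none elsewhere. So the labelling is correct, and Lemma~\ref{lem:label} applies.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}, upper bound]
Consider a certificate given by Lemma~\ref{lem:extract}. A diagram has at most $n(n+|F|)^n$ tuples. So there are exponentially many shapes and ports, and doubly exponentially many diagrams and stars. Hence (E1)--(E6) are exponentially many equations and weak inequalities. Each side is the constant $\infty$, a product as in (E3), or a linear expression with coefficients in $\Nat$. Let $G$ be a doubly exponential bound on the number of unknowns, the coefficients and the finite constants.

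Put $T_0=2G^2$ and $T_{i+1}=T_i^{\,n}$. For some $i$ not exceeding the number of sides, no side has its value in $(T_i,T_{i+1}]$. Put $T=T_i$. This number has doubly exponentially many bits. Let $\rho(v)=v$ for $v\le T$ and $\rho(v)=\infty$ otherwise, and apply $\rho$ to all $x_\gamma$ and $y_\sigma$. We claim that each side changes from its old value $v$ to $\rho(v)$.

Take a linear side. If all its unknowns are at most $T$, it is unchanged, and $v\le G+G^2T\le T^n$, so $v\le T$. Otherwise $v>T$ and the side becomes $\infty$. By (E1), this covers each $N_\pi$. Now take a product. If all its $N_\pi$ are at most $T$, it is unchanged, and $v\le T^n$, so $v\le T$. If some $N_\pi$ exceeds $T$, the product becomes $\infty$. In this case $v\ge N_\pi>T$, because all classes have more than $n$ elements.

As $\rho$ is monotone and fixes the constants, the new values form a certificate. So a consistent ontology has a certificate of doubly exponential length. It can be guessed and checked in doubly exponential time, and Lemma~\ref{lem:realize} shows that this procedure is sound.\qed
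\end{proof}

Role chains can be added, provided that the roles they generate are not reified or counted.

\begin{corollary}\label{cor:sroiq}
Extend \DLS\ with a regular role hierarchy in the sense of $\mathcal{SROIQ}$. If non-simple roles occur outside the hierarchy only in concepts $\exists R.C$ and $\forall R.C$, then consistency is in \textsc{N3ExpTime}.
\end{corollary}

\begin{proof}
After naming subconcepts, these roles occur outside the hierarchy only in axioms $A\sqsubseteq\exists R.A'$ and $A\sqsubseteq\forall R.A'$. The role words that imply $R$ are accepted by an automaton that can be built in exponential time. As in~\cite{Kazakov}, replace each axiom of the second kind by axioms that propagate fresh concept names along this automaton, and drop the inclusions into non-simple roles. A model of the original ontology expands to a model of the result. Conversely, closing the non-simple roles under the dropped inclusions turns a model of the result into a model of the original, and changes no other symbol.\qed
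\end{proof}

\subsection{Prequadratic Systems}\label{sec:arith}

If all instances of $X$ are statements with subject in $Y$ and object in $Y'$, then $|X|\le|Y|\cdot|Y'|$. This is the only property of reification that the lower bound uses.

\begin{theorem}[Prequadratic systems]\label{thm:preq}
From a tiling instance one can compute, in time polynomial in $|\Theta|$ and $w$, a prequadratic system that has a solution in $\Nat$ if a tiling exists, and no solution in $\Nat_\infty$ otherwise. Hence solvability of prequadratic systems in $\Nat$ is \NExp-complete.
\end{theorem}

The proof has three steps. We define very long constants by short Diophantine systems. We use these constants to recognize the numbers whose digits are $0$ or $1$. We then replace exact products by inequalities. Below, Diophantine systems are written freely with integer polynomials, inequalities and congruences. All of these reduce to the three basic equations by auxiliary unknowns. Powers with a binary exponent are obtained by repeated squaring.

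For the first step we use circuits that compute polynomials in $\mathbb{Z}[t_1,\dots,t_s]$. The \emph{norm} of a polynomial is the sum of the absolute values of its coefficients.

\begin{definition}[Elimination circuit]
An \emph{elimination circuit} of size $s$ has at most $s$ gates. A gate is $1$, a variable, or the sum, difference or product of earlier gates. In addition, if an earlier gate computes $P\in\mathbb{Z}[t_1,\dots,t_i]$, a gate may:
\begin{itemize}
\item \emph{substitute} for $t_i$ in $P$ an affine $\lambda\in\mathbb{Z}[t_1,\dots,t_{i-1}]$ of norm at most $2^s$; or
\item \emph{truncate} $P$ by deleting the monomials divisible by $t_i^L$, for some $1\le L\le2^s$.
\end{itemize}
\end{definition}

The next lemma relies on the power of integer division on long numbers, an idea that goes back to work on arithmetic machines~\cite{BMS}.

\begin{lemma}\label{lem:circuit}
Let an elimination circuit of size $s$ compute a constant $c\in\Nat$. One can construct in polynomial time a Diophantine system that forces a given unknown to equal $c$, and has a solution bounded by $2^{2^{O(s^2)}}$.
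\end{lemma}

\begin{proof}
By induction, the $j$-th gate has degree at most $2^j$ and norm at most $2^{js2^j}$. So all degrees are at most $D=2^s$, and all norms are at most $M_0=2^{2^{3s}}$. Put $M_i=M_{i-1}^{4D}$, and let $\hat P$ be the value of $P$ at $(M_1,\dots,M_s)$. If $P\in\mathbb{Z}[t_1,\dots,t_{i-1}]$ obeys these two bounds, then $|\hat P|\le M_{i-1}^{D+1}\le M_i/8$.

The system defines the $M_i$ by repeated squaring, and then $\hat P$ for each gate in turn. Ring operations are immediate. If $Q$ results from $P$ by substitution, put $q=M_i-\hat\lambda$; then $q\ge7M_i/8$ and $|\hat Q|\le M_i/8$. If $Q$ results by truncation, put $q=M_i^L$; then $|\hat Q|\le M_i^{L-1}\cdot M_i/8$. In both cases $\hat Q$ is the unique integer with $\hat Q\equiv\hat P\pmod q$ and $-q<2\hat Q<q$. We add these conditions to the system. All numbers involved have $2^{O(s^2)}$ bits.\qed
\end{proof}

The second step adapts the quadratic congruence of Manders and Adleman~\cite{MA}. Their coefficients are written out in full. Ours are exponentially long, so we choose them in a form that Lemma~\ref{lem:circuit} can define.

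\begin{lemma}\label{lem:digits}
Let $b,k\ge2$ and $B=2^b$, and let $N$ be the number of odd primes below $2^k$. In time polynomial in $b+k$ one can construct a Diophantine system with an unknown $X$ that is solvable exactly when $X=\sum_{j<N}\varepsilon_jB^j$ with all $\varepsilon_j\in\{0,1\}$. For such $X$ it has a solution bounded by $2^{2^{\mathrm{poly}(b+k)}}$.
\end{lemma}

\begin{proof}
Let $p_0<\dots<p_{N-1}$ be these primes. Let $L$ be the least power of $2$ with $L\ge\max(16,b2^k)$, and put $e=L^2$. Define
\begin{gather*}
V=B^N,\qquad K=\prod_{j<N}p_j^{\,e},\qquad r(p)=V+p\sum_{i<L}\binom{e-1}{i}(p-1)^i,\\
\theta_j=B^j\,r(p_j)\,K/p_j^{\,e},\qquad H=\sum_{j<N}\theta_j .
\end{gather*}
These numbers have three properties.
\begin{enumerate}
\item $\theta_j\equiv B^jK\pmod V$. Indeed, for odd $p$ and $i\ge L$, the number $(p-1)^i$ is divisible by $2^L$, hence by $V$. So $r(p)\equiv p^e\pmod V$ by the binomial theorem.
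\item $p_j$ does not divide $\theta_j$, because $r(p_j)\equiv V\pmod{p_j}$. For $i\ne j$, $p_j^{\,e}$ divides $\theta_i$.
\item $H<K$. Indeed, $r(p)\le2(ep)^L$, $B^j\le2^L$ and $N\le L$. Hence $H/K\le L\cdot2^{L+1}e^L\,2^{L-e}$, which is less than $1$ for $L\ge16$.
\end{enumerate}
We claim that $X$ has the required form iff $X<V$ and there is an $x$ with
\begin{equation}\label{eq:digits}
0\le x\le H,\qquad x(H-x)\equiv0\pmod K,\qquad x\equiv KX\pmod V .
\end{equation}
By property~2, $p_j$ does not divide $H$, so it cannot divide both $x$ and $H-x$. The middle condition thus says that, for each $j$, $x$ is congruent to $0$ or to $\theta_j$ modulo $p_j^{\,e}$. By the Chinese remainder theorem and property~3, the first two conditions say that $x=\sum_j\varepsilon_j\theta_j$ with $\varepsilon_j\in\{0,1\}$. As $K$ is odd, property~1 turns the last condition into $X\equiv\sum_j\varepsilon_jB^j\pmod V$. This proves the claim.

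By Lemma~\ref{lem:circuit}, it remains to compute $V$, $K$ and $H$ by elimination circuits of polynomial size. We use four blocks $p,q,a,a'$ of $k$ variables each, in this order, followed by one variable $t$. A block is identified with the affine form giving the number that it writes in binary. Substituting $0$ and $1$ for the last variable of a polynomial, and adding or multiplying the results, takes three gates. So a sum or product over all $2^k$ values of the last block takes $3k$ gates.

A Boolean circuit for a condition $\varphi$ gives a polynomial $[\varphi]$ whose value on Boolean arguments is $1$ or $0$ according to $\varphi$. Write $Y^{[\varphi]}$ for $1+[\varphi](Y-1)$. The condition $\mathrm{op}(q)$, ``$q$ is an odd prime'', is given by
\[
[q\ge3]\cdot\prod_{a,a'}\bigl(1-[a\ge2\wedge a'\ge2\wedge aa'=q]\bigr),
\]
and likewise for $p$. We get $r(p)$ by truncating $(1+t)^{e-1}$ at $t^L$, substituting $p-1$ for $t$, multiplying by $p$ and adding $V$. Finally,
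\begin{gather*}
V=\prod_pB^{[\mathrm{op}(p)]},\qquad K=\prod_p(p^e)^{[\mathrm{op}(p)]},\\
H=\sum_p\Bigl([\mathrm{op}(p)]\;r(p)\prod_q(q^e)^{[\mathrm{op}(q)\wedge q\ne p]}\,B^{[\mathrm{op}(q)\wedge q<p]}\Bigr).
\end{gather*}
Each variable is eliminated only after all later ones have disappeared, as the definition requires.\qed
\end{proof}

The third step uses a simple principle: if two inequalities between finite numbers add up to an equality, both are equalities.

\begin{lemma}\label{lem:tight}
Given a Diophantine system $S$ and a number $\ell$ in unary, one can construct in polynomial time a prequadratic system $S'$ with two properties. Every solution of $S$ bounded by $2^{2^\ell}$ extends to a solution of $S'$ in $\Nat$. Every solution of $S'$ in $\Nat_\infty$ restricts to a solution of $S$ in $\Nat$.
\end{lemma}

\begin{proof}
Put $E_i=2^{2^i}$. The constraints $z_0=2$ and $z_{i+1}\le z_i\cdot z_i$ force $z_i\le E_i$. For unknowns $y_\ell$ and $x_\ell$, let $\mathsf{Mul}(y_\ell,x_\ell)$ consist of $x_0=y_0+y_0$ and, for $i<\ell$,
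\[
u_i\le z_i\cdot y_{i+1},\qquad x_{i+1}\le z_i\cdot u_i,\qquad y_i=y_{i+1}+u_i,\qquad x_i=u_i+x_{i+1}.
\]
The unknowns $u_i,x_i,y_i$ with $i<\ell$ are fresh in each use.

Suppose that $y_\ell$ is finite. By downward induction, all these unknowns are finite. We show $x_i=E_iy_i$ by upward induction, the case $i=0$ being given. If $x_i=E_iy_i$, then $u_i+x_{i+1}=E_iy_{i+1}+E_iu_i$. Since $u_i\le E_iy_{i+1}$ and $x_{i+1}\le E_iu_i$, both are equalities. So $x_{i+1}=E_i^2y_{i+1}=E_{i+1}y_{i+1}$. Thus $\mathsf{Mul}(y,x)$ forces $x=E_\ell\,y$ for finite $y$. Conversely, if $x=E_\ell\,y$, it is satisfied by taking $z_i=E_i$ and equality throughout.

The system $S'$ contains the constraints on the $z_i$, the linear equations of $S$, and $\mathsf{Mul}(1,E)$ for a fresh unknown $E$. For each unknown $v$ of $S$ it contains $E=v+v'$ with $v'$ fresh, which makes $v$ finite. It replaces each equation $x=y\cdot z$ by
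\[
x\le y\cdot z,\qquad x^*\le y\cdot z',\qquad y^*=x+x^*,\qquad\mathsf{Mul}(y,y^*),
\]
with $x^*,y^*$ fresh. Then $x+x^*=E_\ell\,y=yz+yz'$, so $x=yz$. Conversely, a bounded solution of $S$ extends by $v'=E_\ell-v$ and $x^*=yz'$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:preq}]
Choose the least $b\ge2$ with $B=2^b>|\Theta|$, and put $k=4w+8$. By Chebyshev's bound there are at least $2^k/(2k)$ primes below $2^k$, so $N\ge(W+1)^2$. Call the numbers described in Lemma~\ref{lem:digits} \emph{sparse}.

Represent the point $(i,j)$ of the square by the digit position $i+(W+1)j$. This leaves one unused position after each row. The sum $J$ of the corresponding powers of $B$ is defined by
\[
J\,(B-1)(B^{W+1}-1)=(B^W-1)(B^{(W+1)W}-1).
\]
Take an unknown $X_\tau$ for each tile, and require that:
\begin{itemize}
\item each $X_\tau$ is sparse, $\sum_\tau X_\tau=J$, and $X_{\tau_0}\equiv1\pmod B$;
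\item $BX_\tau+X_{\tau'}$ is sparse for each horizontally incompatible pair $(\tau,\tau')$;
\item $B^{W+1}X_\tau+X_{\tau'}$ is sparse for each vertically incompatible pair $(\tau,\tau')$.
\end{itemize}
No carries occur in these sums, and all positions involved are below $N$. The first item says that each point has exactly one tile, with $\tau_0$ at the origin. A sum in the other two items has a digit $2$ exactly where the incompatible pair occurs. So this Diophantine system is solvable iff a tiling exists. If so, it has a solution bounded by $2^{2^\ell}$, where $\ell$ is a fixed polynomial in $|\Theta|$ and $w$. Now apply Lemma~\ref{lem:tight}. Membership in \NExp\ is the result of~\cite{GMWK} quoted in the introduction.\qed
\end{proof}

\subsection{Hardness with One Reified Role}\label{sec:lower}

An ontology of polynomial size can impose exponentially many constraints on cardinalities. This raises Theorem~\ref{thm:preq} by one exponential. We use a construction of Tobies~\cite{Tobies}: an \ALCOIQ\ ontology of size polynomial in $h$ can make the instances of a concept form a $2^h\times2^h$ grid, with exactly one point for each pair of coordinates, written in binary by concept names.

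\begin{proof}[Theorem~\ref{thm:main}, lower bound]
Take a tiling instance with $w$ in binary. The system of Theorem~\ref{thm:preq} can be computed in exponential time. Give each occurrence of an unknown its own copy, and link the copies by a chain of equations $x=y$. Divide the constraints into three groups: the original ones, the even links of the chains, and the odd links. Each unknown now occurs exactly once in the first group, and at most once in each other group. Call this system $S$.

The \emph{record} of an unknown gives, for each group, the number and form of the constraint that contains it, if any, and its position in that constraint. Records are bit strings of a fixed polynomial length, and they identify the unknowns. A deterministic exponential-time machine can write the characteristic word of the set of records on its tape. We lay out its run on a grid in the usual way. Then a point of the last row carries the symbol $1$ iff its column number is a record.

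Take a concept name $\ct{Unit}$, and concept names for the bits of a record. Polynomially many axioms, comparing bits one at a time, express the following.
\begin{enumerate}
\item Each unit has a $\ct{rec}$-successor. The role $\ct{rec}$ leads only from units to points of the last row that carry $1$ and whose column number equals the bits of the unit.
\item If such a point is the record of an unknown with constraint $x=1$, it has exactly one $\ct{rec}$-predecessor.
\item For each group $g$, a role $F_g$ links only units whose records name the same constraint of that group, from a right-hand position to the left-hand position. If this constraint is $x=y$ or $x=y+z$, each right-hand unit has exactly one $F_g$-successor, and each left-hand unit has exactly one $F_g$-predecessor.
\item A unit in the position $x$ of a constraint $x\le y\cdot z$ is the code of a pair in $R$. The entries of the pair are units in the positions $y$ and $z$ of the same constraint.
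\end{enumerate}
Only the last item uses reification. If $P$ describes the units concerned and $A$ is a bit of the constraint number, it includes $P\sqcap A\sqsubseteq\rei{R\sqcap A(x_i)}$ and $P\sqcap\neg A\sqsubseteq\rei{R\sqcap(\neg A)(x_i)}$ for $i=1,2$. The positions and membership in $\ct{Unit}$ are stated in the same way. All these axioms concern the same pair, because coding is injective.

In a countable model, give each unknown the number of units that carry its record. By items 1--4, this is a solution of $S$ in $\Nat_\infty$. So a tiling exists.

Conversely, if a tiling exists, $S$ has a solution in $\Nat$. Take the grid, disjoint sets of units of the given sizes, and countably infinitely many other elements. For each constraint $x\le y\cdot z$, assign to the units of $x$ distinct pairs of units of $y$ and $z$, and make each unit the code of its pair. Different constraints use different units. Extend the coding injectively, using the other elements. Let $R$ consist of the assigned pairs, and interpret $\ct{rec}$ and the $F_g$ as required. This is a model.\qed
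\end{proof}

\begin{corollary}\label{cor:norewrite}
No polynomial-time translation preserves both consistency and inconsistency from \ALCOIQ\ with one exactly reified role into $\mathcal{SHOIQ}$, \Base\ or $\mathcal{C}^2$.
\end{corollary}

\begin{proof}
The target logics are decidable in \NExp, by their standard polynomial translations into $\mathcal{C}^2$ and~\cite{PH}. By the nondeterministic time hierarchy theorem, \NExp\ differs from \NNExp.\qed
\end{proof}

\subsection{Well-Founded Statements}

Our semantics allows a statement to be nested infinitely deep, or to be a component of itself. Call an interpretation \emph{well-founded} if it has no infinite sequence $d_0,d_1,\dots$ in which each $d_i$ is the code of a sequence containing $d_{i+1}$. This requirement looks harmless, but it cannot be imposed without losing decidability.

\begin{theorem}[Well-founded semantics]\label{thm:wf}
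It is undecidable whether a \DLS\ ontology has a well-founded model.
\end{theorem}

\begin{proof}
Consider $\{o\}\sqsubseteq\ct{Fin}$ and $\ct{Fin}\sqsubseteq\{a\}\sqcup\rei{(\ct{Fin}\sqcap\neg\{o\})(x_1)}$, where the relation is unary. Put $a_0=a^\I$ and $a_{j+1}=\code{a_j}$. In a well-founded model, each instance of $\ct{Fin}$ is some $a_j$ such that $a_0,\dots,a_{j-1}$ differ from $o^\I$. As $o^\I$ is itself some $a_k$, the concept $\ct{Fin}$ is finite. In a term algebra, it can have any positive finite size.

Given a Diophantine system, add $A_x\sqsubseteq\ct{Fin}$ for each unknown. For each equation, let a fresh role be a bijection from $A_x$ onto:
\begin{itemize}
\item $\{a\}$, for $x=1$;
\item $\rei{A_y(x_1)}\sqcup\rei{A_z(x_1)\sqcap x_1=x_2}$, with arities $1$ and $2$, for $x=y+z$;
\item $\rei{A_y(x_1)\sqcap A_z(x_2)}$, with arity $2$, for $x=y\cdot z$.
\end{itemize}
The ontology has a well-founded model iff the system is solvable in $\Nat$.\qed
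\end{proof}

\section{Annotations in Multiple Contexts}\label{sec:contexts}

We return to the setting of~\cite{ZG}. There, an annotation $\Ca$ is an ABox with a distinguished anchor. A contextualization $f$ maps an annotated axiom $(\alpha,\Ca)$ to an ontology that contains $\Ca$ with its anchor renamed, and is extended to ontologies by taking unions. It \emph{preserves inconsistencies} if $f(O,\Ca)$ is inconsistent whenever $O$ is. It \emph{preserves entailments} if $O\models O'$ implies $f(O,\Ca)\models f(O',\Ca)$. It is \emph{sound} for $(O,\Ca)$ if $f(O,\Ca)$ is consistent whenever $O$ and $\Ca$ are. The combination of several annotations is left open in~\cite{ZG}.

We give a contextualization from \Base\ into \DLS. It relativizes as \textit{NdTerms} does, but puts the context into the statements instead of renaming terms.

\begin{definition}[Contextualization in \DLS]
Fix fresh concept names $\ct{dom}$, $\ct{den}$, $\ct{type}$ and $\ct{holds}$, and a fresh individual name $c$ for each annotation $\Ca$. Let $\Ca[c]$ be $\Ca$ with its anchor replaced by $c$. Identify a unary relation $R$ with the concept ${\ge}1[1]R$, and put $\top^c=\ct{dom}\code{x_1,c}$.

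To obtain $\alpha^c$ from an axiom $\alpha$, first write assertions as inclusions with nominals. Then replace
\begin{itemize}
\item each nominal $\{t\}$ by $\ct{den}\code{t,x_1,c}$,
\item each term $t$ used as a concept by $\ct{type}\code{x_1,t,c}$,
\item each term $t$ used as a role by $\ct{holds}\code{x_1,t,x_2,c}$,
\end{itemize}
and intersect every subconcept with $\top^c$ and every subrole with $\top^c\times\top^c$. The ontology $f(\alpha,\Ca)$ consists of $\alpha^c$, $\Ca[c]$, and
\begin{equation}\label{eq:den}
\top\sqsubseteq{=}1[1]\,\ct{den}\code{x_1,x_2,c},\qquad\ct{den}\code{x_1,x_2,c}\sqsubseteq\top^c(x_2).
\end{equation}
\end{definition}

\begin{theorem}[Multiple contexts]\label{thm:contexts}
On non-empty \Base-ontologies with annotations in \Base, the function $f$ preserves inconsistencies and entailments. Moreover, let $(O_1,\Ca_1),\dots,(O_k,\Ca_k)$ be such annotated ontologies, with names $c_1,\dots,c_k$, and suppose that no term of any $O_i$ occurs in any $\Ca_j$. Then $\bigcup_if(O_i,\Ca_i)$ is consistent iff $\bigcup_i\Ca_i[c_i]$ has an infinite model $\J$ such that $\bigcup\{O_i\mid c_i^\J=d\}$ is consistent for each element $d$.
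\end{theorem}

\begin{proof}
Let $\J$ satisfy~\eqref{eq:den}, and put $d=c^\J$. Define a \Base-interpretation $\J_d$ with domain $(\top^c)^\J$, which is non-empty by~\eqref{eq:den}. As an individual, $t$ denotes the unique $a$ with $\code{t^\J,a,d}\in\ct{den}^\J$. As a concept, it contains the $a$ in this domain with $\code{a,t^\J,d}\in\ct{type}^\J$. As a role, it contains the pairs $(a,a')$ in this domain with $\code{a,t^\J,a',d}\in\ct{holds}^\J$. By induction, each concept or role denotes in $\J_d$ what its translation denotes in $\J$. So $\J\models\alpha^c$ iff $\J_d\models\alpha$.

This gives preservation of inconsistencies. It also gives preservation of entailments, since the other axioms of $f(\alpha,\Ca)$ do not depend on $\alpha$. Since $\J_d$ depends only on $d$, and \DLS-interpretations are infinite, it gives the ``only if'' direction as well.

For the converse, we may take $\J$ countably infinite. Choose a coding, which makes $\J$ a \DLS-model of the annotations. Interpret the terms of the $O_i$ as pairwise distinct individuals; this does not affect the annotations. For each $d$ among the $c_i^\J$, take a model of $\bigcup\{O_i\mid c_i^\J=d\}$ whose domain is a subset of that of $\J$. Define the four fresh concept names, on the codes of sequences ending in $d$, so that $\J_d$ agrees with this model on the terms of the $O_i$. Give all other elements an arbitrary denotation in its domain. Different $d$ use disjoint sets of codes, so all axioms hold.\qed
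\end{proof}

For $k=1$, this shows that $f$ is sound whenever the annotation has an infinite model and shares no term with the ontology. This covers the model extensible annotations of~\cite{ZG}. For $k>1$, two contexts share their knowledge when the annotations identify them. Any \DLS\ axioms about the statements, such as those of Example~\ref{ex:quads}, can be added without losing decidability.

\section{Other Approaches}\label{sec:other}

\emph{Reification patterns}~\cite{RDFS,Nary,Singleton,NdFluents,ZG}, as formalized in~\cite{ZG}, stay within ordinary DLs. Corollary~\ref{cor:norewrite} shows that no efficient rewriting into $\mathcal{SHOIQ}$ captures exact reification, even if it may rewrite the whole ontology at once. \emph{RDF*}~\cite{RDFstar} nests triples at the level of the data model, without DL constructors.

\emph{DLs with n-ary relations} are the closest earlier work, and our number restrictions and selections are those of $\mathcal{DLR}$~\cite{DLR}. The operator $\rei{R}$ is the global objectification of $\mathcal{DLR}^\pm$~\cite{DLRpm}, which is \textsc{ExpTime}-complete. That logic has neither nominals nor full complement of relations. It has restricted projections, which \DLS\ lacks.

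The condition on patterns follows the \emph{uniform one-dimensional fragment}~\cite{HK}. That fragment becomes undecidable with counting quantifiers on single variables~\cite{KK}, whereas \DLS\ counts whole tuples. Recent decidable \emph{two-variable logics with arithmetic}~\cite{BLPT} impose linear constraints on numbers of elements or neighbours in finite structures. In \DLS\ the constraints are polynomial, and the proof of Theorem~\ref{thm:wf} shows why finiteness must not be expressible.

\emph{Tarskian set constraints}~\cite{GMWK} were placed in \NNExp\ by a reduction to prequadratic systems, and are the origin of the conjecture refuted by Theorem~\ref{thm:preq}. NP-completeness is known for the variant whose non-linear constraints have the form $x\le y^d$~\cite{RHK}.

Among \emph{logics of context}, monodic standpoint $\mathcal{C}^2$ is \NExp-complete~\cite{Standpoint}, but its statements are not individuals. Qiana~\cite{Qiana} quantifies over formulas and contexts, but contains full first-order logic.

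\section{Discussion and Future Work}\label{sec:discussion}

An expressive DL can reason both with and about its atomic statements and remain decidable. The price over $\mathcal{C}^2$ is one exponential. It is paid in full for the first reified role. Higher arities, false statements, quantification over predicates and nesting add nothing further to the worst case.

Three questions remain open. We have not settled decidability when the links from a statement to its components are ordinary roles. The bound of Corollary~\ref{cor:sroiq} for role chains has no matching lower bound. Finally, our decision procedure is not practical. Since the hardness proof needs finite concepts of enormous size, it would be useful to find syntactic conditions that exclude them and allow a rewriting for existing reasoners.

\begin{thebibliography}{99}

\bibitem{DLRpm} Artale, A., Franconi, E., Pe\~naloza, R., Sportelli, F.: A decidable very expressive description logic for databases. In: ISWC (2017). arXiv:1707.08468

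\bibitem{BLPT} Benedikt, M., Lu, C.H., Perry, A., Tan, T.: Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108 (2026)

\bibitem{BMS} Bertoni, A., Mauri, G., Sabadini, N.: A characterization of the class of functions computable in polynomial time on random access machines. In: STOC (1981)

\bibitem{BGG} B\"orger, E., Gr\"adel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)

\bibitem{RDFS} Brickley, D., Guha, R.V.: RDF Schema 1.1. W3C Recommendation (2014)

\bibitem{DLR} Calvanese, D., De Giacomo, G., Lenzerini, M.: On the decidability of query containment under constraints. In: PODS (1998)

\bibitem{Qiana} Coumes, S., Paris, P.H., Schwarzentruber, F., Suchanek, F.: Qiana: A first-order formalism to quantify over contexts and formulas with temporality. arXiv:2604.01952 (2026)

\bibitem{NdFluents} Gim\'enez-Garc\'ia, J.M., Zimmermann, A., Maret, P.: NdFluents: An ontology for annotated statements with inference preservation. In: ESWC (2017)

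\bibitem{GMWK} Givan, R., McAllester, D., Witty, C., Kozen, D.: Tarskian set constraints. Information and Computation 174(2) (2002)

\bibitem{Standpoint} G\'omez \'Alvarez, L., Rudolph, S.: Putting perspective into OWL [sic]. arXiv:2508.00653 (2025)

\bibitem{GKV} Gr\"adel, E., Kolaitis, P.G., Vardi, M.Y.: On the decision problem for two-variable first-order logic. Bulletin of Symbolic Logic 3(1) (1997)

\bibitem{GOR} Gr\"adel, E., Otto, M., Rosen, E.: Two-variable logic with counting is decidable. In: LICS (1997)

\bibitem{RDFstar} Hartig, O., Thompson, B.: Foundations of an alternative approach to reification in RDF. arXiv:1406.3399 (2014)

\bibitem{HK} Hella, L., Kuusisto, A.: One-dimensional fragment of first-order logic. In: Advances in Modal Logic (2014)

\bibitem{Kazakov} Kazakov, Y.: $\mathcal{RIQ}$ and $\mathcal{SROIQ}$ are harder than $\mathcal{SHOIQ}$. In: KR (2008)

\bibitem{KK} Kiero\'nski, E., Kuusisto, A.: Complexity and expressivity of uniform one-dimensional fragment with equality. In: MFCS (2014)

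\bibitem{MA} Manders, K.L., Adleman, L.: NP-complete decision problems for binary quadratics. Journal of Computer and System Sciences 16(2) (1978)

\bibitem{Matiyasevich} Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)

\bibitem{McCarthy} McCarthy, J.: Generality in artificial intelligence. Communications of the ACM 30(12) (1987)

\bibitem{Singleton} Nguyen, V., Bodenreider, O., Sheth, A.: Don't like RDF reification? Making statements about statements using singleton property. In: WWW (2014)

\bibitem{Nary} Noy, N., Rector, A.: Defining n-ary relations on the Semantic Web. W3C Working Group Note (2006)

\bibitem{EasyKeys} Parsia, B., Sattler, U., Schneider, T.: Easy keys for OWL. In: OWLED (2008)

\bibitem{PH} Pratt-Hartmann, I.: Complexity of the two-variable fragment with counting quantifiers. Journal of Logic, Language and Information 14 (2005)

\bibitem{RHK} Raya, R., Hamza, J., Kun\v{c}ak, V.: On the complexity of convex and reverse convex prequadratic constraints. In: LPAR (2023)

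\bibitem{Tobies} Tobies, S.: The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. Journal of Artificial Intelligence Research 12 (2000)

\bibitem{ZG} Zimmermann, A., Gim\'enez-Garc\'ia, J.M.: Integrating context of statements within description logics. arXiv:1709.04970 (2017)

\end{thebibliography}

\end{document}
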